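\documentclass[11pt]{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand\RR{\mathbb{R}}
\newcommand\CC{\mathbb{C}}
\newcommand\DD{\mathbb{D}}
\newcommand\KK{\mathbb{K}}
\newcommand\PP{\mathbb{P}}
\newcommand\EE{\mathbb{E}}
\newcommand\mm{\mathfrak{m}}
\newcommand\one{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\title{The largest roots of random Kac polynomials:\\ two-sided tail bounds and complete non-universality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the largest roots of Kac polynomials whose i.i.d.\ coefficients have no atom at zero. For every such law and every degree, we bound the far tail of the $j$-th largest modulus from above and from below by the same function of the moduli of the coefficients, up to an absolute factor and a dilation depending only on $j$. This gives a necessary and sufficient condition for each moment to be finite. In particular, the largest root has a moment of order $\gamma$ if and only if the coefficients have moments of orders $\gamma$ and $-\gamma$. When the coefficients are also non-deterministic and have a finite logarithmic moment, the roots outside the unit disk are known to converge to a point process. We prove that one sample of this process determines the law of the coefficients up to a scalar, so that non-proportional laws have mutually singular limits. If moreover the law is not Gaussian, then any finite set of points removed from the process can be recovered from the others.
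\end{abstract}

\section{Introduction}

Let $(a_k)_{k\geq 0}$ be i.i.d.\ complex random variables with law $\mu$, and assume throughout that $\PP(a_0=0)=0$. The associated Kac polynomials are
\[ P_n(z)=\sum_{k=0}^n a_kz^k . \]
We call $\mu$ \emph{admissible} if $a_0$ is not deterministic and $\EE\log(1+|a_0|)<\infty$. For all admissible laws, the empirical measure of the roots has the same limit, the uniform measure on the unit circle \cite{IZ}. Butez \cite{Butez} showed that the largest root escapes this universality: it is often heavy tailed, and its tail feels the behavior of $\mu$ near $0$. This note determines the tails of the large roots, and how much of $\mu$ these roots retain in the limit.

For admissible $\mu$, the series $P_\infty(z)=\sum_{k\ge0}a_kz^k$ has radius of convergence $1$ almost surely. Let $\chi_\infty$ be its set of zeros in the open unit disk $\DD$, counted with multiplicity. For $n\le\infty$, let $x_1^{(n)}\le x_2^{(n)}\le\cdots$ be the moduli of the zeros of $P_n$. For finite $n$, let $R_j^{(n)}$ be the $j$-th largest of them, and put $R_j^{(\infty)}=1/x_j^{(\infty)}$; point 4 below shows that this is defined for every $j$. Reversing the order of the coefficients shows that $R_j^{(n)}$ has the law of $1/x_j^{(n)}$. Together with Hurwitz's theorem, it also shows that the roots of $P_n$ outside the closed unit disk converge in law to the image of $\chi_\infty$ under $z\mapsto1/z$ \cite{Butez,BGZ}.

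The tails will be described by
\[ H_{j,n}(t)=\PP\Big(|a_k|t^k\ge\max_{0\le i<j}|a_i|t^i\ \text{ for some $k$ with } j\le k\le n\Big), \]
which depends only on the law of $|a_0|$. A \emph{dilate} of $\mu$ is the law of $ca_0$ for some $c\in\CC\setminus\{0\}$. We call $\mu$ \emph{Gaussian} if it is a Gaussian law on $\RR^2$, with any mean and any covariance, possibly degenerate.

\begin{theorem}[Main result]\label{main}
Assume that $\PP(a_0=0)=0$. Let $j\geq1$ be an integer and let $j\le n\le\infty$. When $n=\infty$, and in points 4 to 6, assume also that $\mu$ is admissible.
\begin{enumerate}
\item For all $0<t\le1/32$,
\[ 2^{-10}\,H_{j,n}(t/17)\ \le\ \PP\big(R_j^{(n)}\ge1/t\big)\ \le\ H_{j,n}(3jt). \]

\item For every $\gamma>0$,
\[ \EE\big[(R_j^{(n)})^\gamma\big]<\infty\quad\Longleftrightarrow\quad \EE\Big[\min_{0\le i<j}|a_j/a_i|^{\gamma/(j-i)}\Big]<\infty . \]
For $j=1$, the condition is that $\EE|a_0|^\gamma$ and $\EE|a_0|^{-\gamma}$ are both finite. If $\mu$ is admissible, then $R_j^{(n)}\to R_j^{(\infty)}$ in law and $\EE[(R_j^{(n)})^\gamma]\to\EE[(R_j^{(\infty)})^\gamma]$ in $[0,\infty]$.

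\item Let $\KK=\RR$ and $d=1$, or $\KK=\CC$ and $d=2$. Suppose that $\mu$ has a bounded density $g$ on $\KK$ which is continuous at $0$, and that $\EE|a_0|^{dj}<\infty$. Then, uniformly in $n$,
\[ u^{dj(j+1)/2}\,\PP\big(R_j^{(n)}\ge u\big)\xrightarrow[u\to\infty]{}V_j\,g(0)^j\,\EE|a_0|^{dj}, \]
where $V_j$ is the volume of the set of $c\in\KK^j$ such that $w^j+\sum_{i<j}c_iw^i$ has all its roots in $\DD$.

\item Let $r_i=1-2^{-i}$. Almost surely, locally uniformly in $z\in\DD$,
\begin{equation}\label{product}
\frac{P_\infty(z)}{a_0}=\lim_{i\to\infty}\ \prod_{\zeta\in\chi_\infty,\ |\zeta|<r_i}\ \frac{1-z/\zeta}{1-\bar\zeta z/r_i^2}.
\end{equation}
In particular, $\chi_\infty$ is almost surely infinite.

\item Let $\mu'$ be another admissible law. If $\mu'$ is a dilate of $\mu$, the two limit processes have the same law. Otherwise their laws are mutually singular.

\item Suppose that $\mu$ is not Gaussian. Let $\chi'$ be any point process in $\DD$, defined on the same probability space, which almost surely differs from $\chi_\infty$ by finitely many points. Then $\chi_\infty$ is almost surely a measurable function of $\chi'$.
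\end{enumerate}
\end{theorem}

Points 1 to 3 sharpen the tail estimates in the main theorem of \cite{Butez}. That theorem treats $j=1$. It gives a lower bound $\PP(R_1^{(n)}\ge1/t)\ge A\,\PP(|a_0|\le ct)$ for small $t$, with constants depending on $\mu$, and deduces a sufficient condition for a moment to be infinite. Such a bound follows from point 1, since $H_{1,n}(t)\ge\PP(|a_1|\ge b)\PP(|a_0|\le bt)$ for every $b>0$. Point 1 adds the corresponding upper bound, covers every rank $j$, and has constants that depend neither on $\mu$ nor on $n$. Point 2 shows that the large values of the coefficients matter as much as the small ones.

The exact tails that we know of in the literature concern Gaussian coefficients. Schehr and Majumdar \cite{SM} computed the tail of the largest real root in the real case. In the standard complex case, the work of Peres and Vir\'ag \cite{PV} gives $\PP(R_1^{(\infty)}\le u)=\prod_{k\geq1}(1-u^{-2k})$ for $u>1$; see \cite{Butez,BGZ}, and \cite{BA} for the opposite tail. This agrees with point 3, where $V_1=\pi$ and $g(0)=1/\pi$. The comparison of the roots with the largest monomial goes back to Hadamard and Ostrowski \cite{Ost}, and was used in \cite{KZ} for coefficients with logarithmic tails. The upper bound in point 1 is a deterministic statement of this classical kind. The lower bound, which is uniform in the degree, uses the randomness.

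Points 4 to 6 concern the limit process. In \cite{Butez}, non-universality means that different laws can give different tails; see also \cite[Remark 1.11]{BGZ}. Point 5 says that no two admissible laws share a limit, except for the trivial reason that $P_n$ and $cP_n$ have the same roots. This holds even though, for centered coefficients with isotropic finite covariance, $\chi_\infty$ looks locally like the Gaussian zero set near the unit circle \cite{LMS}.

The closest predecessor of point 4 is \cite[Theorem 6]{PV}, where Peres and Vir\'ag recover the modulus of a hyperbolic Gaussian analytic function from its zeros. Limits of normalized Blaschke products were recently used in \cite{FGHZ} to realize hyperbolic determinantal processes as zero sets. Both works concern conformally invariant models. Formula \eqref{product} requires no invariance, symmetry, density or finite mean.

Point 6 is a strong form of rigidity in the sense of Ghosh and Peres \cite{GP}. For non-Gaussian coefficients, the zeros outside a compact subset of $\DD$ determine the zeros inside it. After inversion, the largest point of the limit process is a function of the smaller ones. Kiro and Nishry \cite{KN} studied this full rigidity for Gaussian entire functions. In our setting it fails for standard complex Gaussian coefficients, because $\chi_\infty$ is then insertion and deletion tolerant \cite[Proposition 13]{HS}.

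\subsection*{Coefficients with power tails.}

Point 1 gives the order of the tail whenever the law of $|a_0|$ has power behavior at $0$ and at infinity. We write $\asymp$ when the ratio of the two sides stays between two positive constants.

\begin{corollary}[Power tails]\label{power}
Fix $j\geq1$ and suppose that $\PP(|a_0|\le t)\asymp t^\alpha$ as $t\to0$, for some $\alpha>0$. The following estimates hold as $u\to\infty$, uniformly in $j\le n\le\infty$.
\begin{enumerate}
\item If $\EE|a_0|^{\alpha j}<\infty$, then $\PP(R_j^{(n)}\ge u)\asymp u^{-\alpha j(j+1)/2}$.
\item If $\PP(|a_0|>u)\asymp u^{-\beta}$ for some $\beta>0$, then $\PP(R_j^{(n)}\ge u)\asymp u^{-e_*}(\log u)^{\epsilon}$, where
\[ e_*=\min_{0\le m\le j}\Big(\alpha\frac{m(m+1)}2+\beta(j-m)\Big), \]
and $\epsilon=1$ if $\beta/\alpha\in\{1,\dots,j\}$, while $\epsilon=0$ otherwise.
\end{enumerate}
\end{corollary}

The exponent is thus quadratic in $j$ up to $j=\beta/\alpha$, and grows linearly afterwards. For real Gaussian or exponential coefficients the tail has order $u^{-j(j+1)/2}$. For Cauchy coefficients it has order $u^{-j}\log u$.

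\section{Proofs of the results}

We first prove five lemmas. The first two are used for the tails and the other three for formula \eqref{product}. The proof of point 4 does not use points 1 to 3. The letters $c$ and $C$ denote positive constants which may change from line to line. The first lemma is a version of Ostrowski's bound \cite{Ost}.

\begin{lemma}\label{ostrowski}
Let $f=\sum_ka_kz^k$ be holomorphic near the disk $\{|z|\le t\}$, with $a_0\ne0$ and at least $j$ zeros in this disk. Put $s=3jt$. Then $|a_k|s^k\ge\max_{i<j}|a_i|s^i$ for some $k\ge j$.
\end{lemma}

\begin{proof}
Suppose not, and let $i<j$ attain the maximum. Then $a_i\neq0$ and $|a_k|\le|a_i|s^{i-k}$ for all $k$. The divided difference of $f$ at $i+1$ of its zeros vanishes:
\[ \sum_{m\ge0}a_{i+m}\,h_m(\zeta_0,\dots,\zeta_i)=0, \]
where $h_m$ is the sum of all the $\binom{m+i}{i}$ monomials of degree $m$. Isolating the term $m=0$ gives
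\[ 1\le\sum_{m\ge1}\binom{m+i}{i}(3j)^{-m}=\Big(1-\frac1{3j}\Big)^{-(i+1)}-1\le\frac12, \]
a contradiction.
\end{proof}

\begin{lemma}\label{sum}
Let $0<t\le1/2$, $v>0$ and $Y_l=|a_l|t^l$. Let $I$ be a set of indices such that $\PP(Y_l>v)\le1/2$ for all $l\in I$ and $\sum_{l\in I}\PP(Y_l>v)\le L$. Then
\[ \PP\Big(\sum_{l\in I}Y_l\le8v\Big)\ge\tfrac12\,4^{-L}. \]
\end{lemma}

\begin{proof}
Since $1-x\ge4^{-x}$ on $[0,1/2]$, the event that $Y_l\le v$ for all $l\in I$ has probability at least $4^{-L}$. Given this event, the mean of $\sum_{l\in I}Y_l$ is at most
\[ 2\,\EE\sum_{l\ge0}|a_0|t^l\,\one_{|a_0|t^l\le v}\le\frac{2v}{1-t}\le4v . \]
We conclude with Markov's inequality.
\end{proof}

In the next three lemmas $\mu$ is admissible and $f=P_\infty$. For $r\in[1/2,1)$, let $\mm$ be the uniform probability on the circle $|z|=r$, and let $\|\cdot\|$ be the norm of $L^2(\mm)$. Put $\delta_0=a_0$ and $\delta_k=a_k-a_{k-1}$ for $k\geq1$, and
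\[ G(z)=(1-z)f(z)=\sum_{k\ge0}\delta_kz^k,\qquad b_k=|\delta_k|r^k,\qquad \sigma=\|G\|,\qquad s=\|f\| . \]

We use Nazarov's form of Tur\'an's lemma \cite{Naz}. It states that, for an absolute constant $C_0\geq1$, every polynomial $T$ with at most $q$ nonzero terms and every set $E$ with $\mm(E)>0$ satisfy $\|T\|\le(C_0/\mm(E))^{q-1}\sup_E|T|$, whatever the degree of $T$. Hence, for $T\ne0$ and $0<\varepsilon<1$,
\begin{equation}\label{turan}
\mm\big(|T|\le\varepsilon^q\|T\|\big)\le C_0\varepsilon .
\end{equation}
The next lemma is a log-integrability estimate of the type that Nazarov, Nishry and Sodin \cite{NNS} proved for Rademacher series, also by means of Tur\'an's lemma. Our coefficients need not be symmetric, so we create random signs by exchanging neighbors. Symmetries of the coefficients were used for a related purpose by S\"oze \cite{Soze}.

\begin{lemma}\label{small}
For all $r\in[1/2,1)$ and all integers $q\ge1$,
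\[ (\PP\otimes\mm)\big(|f|\le2^{-20q^2}\sigma\big)\le C2^{-q}, \]
where $C$ is absolute. Consequently, for all $M\ge0$,
\begin{equation}\label{logint}
\EE\int\log^+\frac{e^{-M}\sigma}{|f|}\,d\mm\le Ce^{-c\sqrt M}.
\end{equation}
\end{lemma}

\begin{proof}
For $\iota\in\{0,1\}$ let $I_\iota=\{k\ge1:k\equiv\iota \bmod 2\}$. The pairs of positions $(k-1,k)$, $k\in I_\iota$, are disjoint. Let $a^\iota$ be the sequence obtained by putting the two coefficients of each pair in lexicographic order. Given $a^\iota$, the pairs are exchanged independently with probability $1/2$. Exchanging the pair $(k-1,k)$ adds $\delta_kz^{k-1}(1-z)$ to $f$. So, given $a^\iota$,
\begin{equation}\label{signs}
f(z)=\varphi(z)+\frac{1-z}{2z}\sum_{k\in I_\iota}\varepsilon_k\delta_k^*z^k ,
\end{equation}
where the $\varepsilon_k$ are independent uniform signs, $\varphi$ and the $\delta_k^*$ are determined by $a^\iota$, and $|\delta_k^*|=|\delta_k|$.

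Let $\sigma_\iota$ be the value of $\sigma$ for the sequence $a^\iota$. Exchanging any set of pairs changes $G$ by a function of norm at most $8(\sum_{k\in I_\iota}b_k^2)^{1/2}\le8\min(\sigma,\sigma_\iota)$. Hence $\sigma/9\le\sigma_\iota\le9\sigma$. Put $\lambda_\iota=2^{-10q^2}\sigma_\iota$, so that
\[ 2^{-20q^2}\sigma\le2^{-5q^2}\lambda_\iota . \]
We may discard the points with $|1-z|<2^{-q}$, whose measure is at most $C2^{-q}$. We distinguish three cases. For each $\iota$, the first two are events determined by $a^\iota$, and we treat them conditionally on $a^\iota$.

\emph{Case 1: at least $q$ indices $k\in I_\iota$ satisfy $b_k>\lambda_\iota$.} Let $K$ be the set of the first $q$ of them. Apply \eqref{turan} with $\varepsilon=6^{-q}$ to each of the $3^q-1$ nonzero polynomials $\sum_{k\in K}\eta_k\delta_k^*z^k$ with $\eta_k\in\{-1,0,1\}$. Outside a set of measure $C2^{-q}$, they all have modulus larger than $6^{-q^2}\lambda_\iota$. Fix $z$ outside this set, and fix the signs $\varepsilon_k$ for $k\notin K$. By \eqref{signs}, two different choices of the remaining signs give values of $f(z)$ at distance more than $2^{-q}6^{-q^2}\lambda_\iota\ge2\cdot2^{-5q^2}\lambda_\iota$. Thus at most one of the $2^q$ choices gives $|f(z)|\le2^{-5q^2}\lambda_\iota$.

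\emph{Case 2: the set $K=\{k\in I_\iota:b_k\le\lambda_\iota\}$ satisfies $\sum_{k\in K}b_k^2\ge4^q\lambda_\iota^2$.} Fix $z$ and the signs outside $K$. The inequality $|f(z)|\le2^{-5q^2}\lambda_\iota$ confines $\sum_{k\in K}\varepsilon_k\delta_k^*z^k$ to a fixed disk of radius at most $\lambda_\iota$. The real or the imaginary part of this sum has variance at least $4^q\lambda_\iota^2/2$, and its terms are bounded by $\lambda_\iota$. By the Berry--Esseen inequality, it falls in a given interval of length $2\lambda_\iota$ with probability at most $C2^{-q}$.

\emph{Case 3: neither case occurs, for either value of $\iota$.} Let $T$ consist of the constant term of $G$ and of the terms with $k\in I_\iota$ and $b_k>\lambda_\iota$, for $\iota=0,1$. It has at most $2q$ terms, and
\[ \|G-T\|\le2^q(\lambda_0^2+\lambda_1^2)^{1/2}\le13\cdot2^{q-10q^2}\sigma\le\sigma/2 . \]
In particular $\|T\|\geq\sigma/2$. By \eqref{turan} with $\varepsilon=2^{-q}$ and by Chebyshev's inequality, outside a set of measure $C2^{-q}$ we have
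\[ |T|\ge\tfrac12\,2^{-2q^2}\sigma\qquad\text{and}\qquad|G-T|\le13\cdot2^{2q-10q^2}\sigma\le\tfrac14\,2^{-2q^2}\sigma . \]
At such points $|f|\ge|G|/2\ge2^{-2q^2-3}\sigma>2^{-20q^2}\sigma$.

Adding the contributions of the three cases proves the first claim. It implies $(\PP\otimes\mm)(|f|\le e^{-x}\sigma)\le Ce^{-c\sqrt x}$ for $x\ge0$. Integrating over $x\ge M$ gives \eqref{logint}.
\end{proof}

From now on we take $r=1-1/N$ with $N$ a large integer, and constants may depend on $\mu$. The next lemma is the only step towards \eqref{product} which uses that $a_0$ is not deterministic.

\begin{lemma}\label{norms}
There is a constant $C$ such that the event $\Omega_N=\{s\le C\sigma\log N\}$ has probability at least $1-C/N$.
\end{lemma}

\begin{proof}
There are two disjoint closed disks of positive $\mu$-measure. The distance from $x\in\CC$ to the farther one is bounded below and grows linearly with $|x|$. So there is $\kappa\in(0,1)$ such that
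\[ \PP\big(|a_0-x|\ge\kappa(1+|x|)\big)\ge\kappa\qquad\text{for all }x\in\CC . \]
Let $\mathcal S=\{k:\ k\le N\text{ or }|a_k|r^{k/2}\ge1\}$. The logarithmic moment gives
\[ \EE|\mathcal S|\le N+1+\sum_{k\geq1}\PP\big(\log^+|a_0|\ge k/(2N)\big)\le CN . \]
Put $L=\lceil2\kappa^{-1}\log N\rceil$. Given $a_k$, the probability that $|a_{k+i}-a_k|<\kappa(1+|a_k|)$ for all $1\le i\le L$ is at most $N^{-2}$. The event $\{k\in\mathcal S\}$ depends only on $a_k$. By a union bound, with probability at least $1-C/N$, every $k\in\mathcal S$ therefore satisfies
\[ 1+|a_k|\le\kappa^{-1}\sum_{i=1}^L|\delta_{k+i}| . \]
On this event, the Cauchy--Schwarz inequality gives
\[ \sum_{k\in\mathcal S}(1+|a_k|)^2r^{2k}\le\kappa^{-2}L^2r^{-2L}\sigma^2\le C\sigma^2\log^2N . \]
The other indices contribute $\sum_{k\notin\mathcal S}|a_k|^2r^{2k}\le\sum_k r^k=N\le16\sum_{k\le N}r^{2k}$ to $s^2$. This is at most $16$ times the sum just estimated.
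\end{proof}

The last lemma is the main step. It shows that a truncation of $\log|f|$ has almost no low frequencies on a circle close to the boundary. Without moments there is no central limit theorem to rely on. We use instead an exact symmetry: multiplying the indices by a unit modulo a prime $p$ permutes the nonzero frequencies modulo $p$.

\begin{lemma}\label{fourier}
Let $Q=N^{2/3}$ and $\tau=N^{-1/12}$. Let $\ell(x)=\log\max(\tau,\min(x,1/\tau))$ and
\[ J_m=\frac1{2\pi}\int_0^{2\pi}\ell\big(|f(re^{i\theta})|/s\big)e^{-im\theta}\,d\theta . \]
Then $\EE|J_m|\le CN^{-1/12}$ for all integers $1\le m<Q$.
\end{lemma}

\begin{proof}
We will use that $|\ell|\le\log N$, that $\ell$ is $\tau^{-1}$-Lipschitz, and that $|\ell(xe^y)-\ell(x)|\le|y|$.

\emph{Step 1: changing the measure.} Let $\mathcal P$ be the set of primes in $[Q,2Q]$. By Chebyshev's estimate, $|\mathcal P|\ge cQ/\log Q$. For $p\in\mathcal P$, let $\nu_p$ be the law of the angle $\vartheta+2\pi y/p$, where $\vartheta$ is uniform on $[-1/N,1/N]$ and $y$ is independent and uniform on $\mathbb Z/p\mathbb Z$. Identifying points of the circle with their angles, $\nu_p$ has density at most $\pi N/p$ with respect to $\mm$. Its $k$-th Fourier coefficient is $\one_{p\mid k}\operatorname{sinc}(k/N)$, where $\operatorname{sinc}x=(\sin x)/x$.

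Let $\nu$ be the average of the $\nu_p$. For every integer $D\geq1$ we have $\sum_{k\ne0,\,D\mid k}\operatorname{sinc}^2(k/N)\le CN/D$. We apply Parseval's identity and use this bound with $D=p$ for equal primes and $D=pp'$ for distinct primes:
\[ \Big\|\frac{d\nu}{d\mm}-1\Big\|^2\le C\Big(\frac N{Q|\mathcal P|}+\frac N{Q^2}\Big)\le CN^{-1/3}\log N . \]
Replacing $\mm$ by $\nu$ thus changes $J_m$ by at most $CN^{-1/6}(\log N)^{3/2}$. It suffices to prove the bound with $\mm$ replaced by $\nu_p$, uniformly in $p\in\mathcal P$.

\emph{Step 2: freezing the weights on blocks of length $p$.} Put $\omega=e^{2\pi i/p}$ and $w=re^{i\vartheta}$. For $0\le l<p$ and $y\in\mathbb Z/p\mathbb Z$ define
\[ A_l=\sum_{h\ge0}a_{hp+l}\,w^{hp},\qquad F_y=\sum_{l=0}^{p-1}A_l\,\omega^{yl},\qquad \tilde s^{\,2}=\sum_{h\ge0}\sum_{l=0}^{p-1}|a_{hp+l}|^2r^{2hp}. \]
We have $f(w\omega^y)=\sum_lA_lw^l\omega^{yl}$, with $|w^l-1|\le2p/N$ and $|w^l|\ge c$. Using Parseval's identity on $\mathbb Z/p\mathbb Z$ twice,
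\[ \frac1p\sum_y|f(w\omega^y)-F_y|^2=\sum_l|A_l|^2|w^l-1|^2\le C\frac{p^2}{N^2}\cdot\frac1p\sum_y|f(w\omega^y)|^2 . \]
The average over $\vartheta$ of the right side is
\[ C\frac{p^2}{N^2}\int|f|^2d\nu_p\le C\frac pN\,s^2\le CN^{-1/3}s^2 . \]
Moreover $s\le\tilde s\le r^{-p}s$. Put $\Phi_y=\ell(|F_y|/\tilde s)$. The average over $\vartheta$ and $y$ of $|\ell(|f(w\omega^y)|/s)-\Phi_y|$ is therefore at most
\[ C\tau^{-1}N^{-1/6}+p\log(1/r)\le CN^{-1/12}. \]
It remains to bound, uniformly in $\vartheta$, the expected modulus of $\widehat\Phi(m)=p^{-1}\sum_y\Phi_y\omega^{-ym}$.

\emph{Step 3: the symmetry.} Let $u$ be a unit modulo $p$. In every block, replace $a_{hp+l}$ by $a_{hp+l'}$, where $0\le l'<p$ and $ul'\equiv l \bmod p$. This preserves the law of the sequence and the value of $\tilde s$, and it replaces $F_y$ by $F_{uy}$. Hence $\widehat\Phi(1),\dots,\widehat\Phi(p-1)$ all have the same law. The sum of their squared moduli is at most $\log^2N$, by Parseval's identity. As $1\le m<p$, we get
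\[ \EE|\widehat\Phi(m)|\le\frac{\log N}{\sqrt{p-1}}\le CN^{-1/12}. \qedhere \]
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
\textbf{Proof of 1.}
Recall that $\PP(R_j^{(n)}\ge1/t)=\PP(x_j^{(n)}\le t)$. The upper bound is then Lemma \ref{ostrowski}.

For the lower bound, put $Y_k=|a_k|t^k$, condition on $a_0,\dots,a_{j-1}$, and let $y=\sum_{i<j}Y_i>0$. All other indices in this proof lie between $j$ and $n$. For $v>0$ let
\[ \lambda(v)=\sum_{k}\PP(Y_k\ge v). \]
This is finite and decreases to $0$ as $v\to\infty$; for $n=\infty$ this follows from the logarithmic moment. Since $Y_{k+1}$ has the law of $tY_k$,
\begin{equation}\label{shift}
\lambda(tv)\le\lambda(v)+1 .
\end{equation}
On the event defining $H_{j,n}(t/17)$, some $k$ satisfies $Y_i\le17^{i-k}Y_k$ for all $i<j$, and hence $Y_k\ge16y$. So this event has conditional probability at most $\min(1,\lambda(16y))$.

Let $E$ be the event that $Y_k>y+\sum_{l\ne k}Y_l$ for some $k$. On $E$, Rouch\'e's theorem shows that $P_n$ has $k\ge j$ zeros in $|z|<t$. It is thus enough to prove that $E$ has conditional probability at least $2^{-10}\min(1,\lambda(16y))$.

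Let $v$ be the first term of the sequence $16y,\ 16y/t,\ 16y/t^2,\dots$ such that $\lambda(v)\le2$. By \eqref{shift}, $\lambda(v)\ge\min(1,\lambda(16y))$. Let $b>0$ be a median of $Y_j$. Then $\PP(Y_l>tb)\le1/2$ for all $l>j$.

Suppose first that $v\ge4b$, and fix $k$. We have $\lambda(tv)\le3$ and $8tv\le v/4$. Lemma \ref{sum} at level $tv$ shows that $\sum_{l>j,\,l\ne k}Y_l\le v/4$ with probability at least $2^{-7}$. If $k\ne j$, then independently $Y_j\le b\le v/4$ with probability at least $1/2$. Hence the event
\[ E_k=\Big\{Y_k\ge v,\ \sum_{l\ne k}Y_l\le v/2\Big\} \]
has probability at least $2^{-8}\PP(Y_k\ge v)$. The $E_k$ are disjoint and contained in $E$, so $E$ has probability at least $2^{-8}\lambda(v)$.

Suppose now that $v<4b$. Then $y<b/4$ and $\lambda(tb)\le\lambda(t^2v)\le4$. Lemma \ref{sum} at level $tb$ shows that $\sum_{l>j}Y_l\le b/4$ with probability at least $2^{-9}$. Independently, $Y_j\ge b$ with probability at least $1/2$. These two events together imply $E$, which therefore has probability at least $2^{-10}$.

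\paragraph{Proof of 2.}
For $k\ge j$ let $W_k=\min_{i<j}|a_k/a_i|^{1/(j-i)}$. These variables all have the law of $W=W_j$, and $H_{j,j}(t)=\PP(W\ge1/t)$. Since $H_{j,n}\ge H_{j,j}$, point 1 shows that $\EE W^\gamma=\infty$ implies $\EE[(R_j^{(n)})^\gamma]=\infty$.

For the converse, let $U_k=\min_{i<j}|a_k/a_i|^{1/(k-i)}$ and $U=\sup_{k\ge j}U_k$. Lemma \ref{ostrowski} gives $1/x_j^{(n)}\le3jU$ for all $n$ simultaneously. Since $k-i\ge(j-i)k/j$,
\begin{equation}\label{UW}
U_k\ge1\quad\Longrightarrow\quad W_k\ge U_k^{k/j}.
\end{equation}
Consequently
\[ \EE U^\gamma\le2^\gamma+\sum_{k\ge j}\EE\big[W^{\gamma j/k}\one_{W\ge2^{k/j}}\big]\le2^\gamma+\EE W^\gamma+j\,\EE\big[W^{\gamma j/(j+1)}\log_2^+W\big], \]
which is finite if $\EE W^\gamma<\infty$. For $j=1$ we have $\EE W^\gamma=\EE|a_0|^\gamma\,\EE|a_0|^{-\gamma}$.

If $\mu$ is admissible, then $x_j^{(\infty)}<1$ almost surely by point 4, and Hurwitz's theorem gives $x_j^{(n)}\to x_j^{(\infty)}$ almost surely. If $\EE W^\gamma<\infty$, the moments converge by domination by $(3jU)^\gamma$. Otherwise they are all infinite.

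\paragraph{Proof of 3.}
Let $t=1/u\to0$, and allow $n$ to depend on $t$. Condition on $(a_k)_{k\ge j}$ and substitute $a_i=a_jt^{j-i}c_i$ for $i<j$. This gives
\[ t^{-dj(j+1)/2}\,\PP\big(x_j^{(n)}\le t\big)=\EE\Big[|a_j|^{dj}\int_{\KK^j}\one_{x_j^{(n)}\le t}\prod_{i<j}g(a_jt^{j-i}c_i)\,dc\Big]. \]
The variable $S=\sup_{k\ge j}2^{j-k}|a_k|$ satisfies $\EE S^{dj}<\infty$. Uniformly in $|w|\le1$ and in $n$,
\[ \frac{P_n(tw)}{a_jt^j}=w^j+\sum_{i<j}c_iw^i+O\big(tS/|a_j|\big). \]
For almost every $c$, the polynomial on the right has no root on the unit circle. By Rouch\'e's theorem, $\one_{x_j^{(n)}\le t}$ then converges to the indicator that all its roots are in $\DD$. The product of densities converges to $g(0)^j$.

It remains to dominate the integrand. If $3jt\le1/2$ and $x_j^{(n)}\le t$, Lemma \ref{ostrowski} gives $|a_i|\le S(3jt)^{j-i}$ for all $i<j$. Thus $\max_i|c_i|\le(3j)^jS/|a_j|$. This set of $c$ does not depend on $t$, and $|a_j|^{dj}$ times its volume is $CS^{dj}$. Since $g$ is bounded, dominated convergence applies.

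\paragraph{Proof of 4.}
Let $f=P_\infty$ and $r=1-1/N$. Let $\Pi_r$ be the product in \eqref{product} with $r$ in place of $r_i$. On the circle $|z|=r$, the factor indexed by $\zeta$ has constant modulus $r/|\zeta|$. The function $f/(a_0\Pi_r)$ is holomorphic near $\{|z|\le r\}$, has no zero in $\{|z|<r\}$, and equals $1$ at $0$. Write it as $e^{h_r}$ in $\{|z|<r\}$, with $h_r(0)=0$. Zeros on the circle only produce logarithmic singularities of $h_r$, so the Schwarz formula applies and gives
\[ h_r(z)=2\sum_{m\ge1}I_m\Big(\frac zr\Big)^m,\qquad I_m=\frac1{2\pi}\int_0^{2\pi}\log\frac{|f(re^{i\theta})|}{s}\,e^{-im\theta}\,d\theta . \]
With the notation of Lemma \ref{fourier}, we have $|I_m-J_m|\le\Delta$ for every $m$, where
\[ \Delta=\int\log^+\frac{\tau|f|}s\,d\mm+\int\log^+\frac{\tau s}{|f|}\,d\mm . \]
The first integral is at most $\tau$, since $\log^+x\le x$ and $\int|f|\,d\mm\le s$. On the event $\Omega_N$ of Lemma \ref{norms}, we have $\tau s\le N^{-1/13}\sigma$ for large $N$. By \eqref{logint},
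\[ \EE[\one_{\Omega_N}\Delta]\le Ce^{-c\sqrt{\log N}} . \]
Fix $\rho<1$, and take $N$ so large that $\rho/r\le(1+\rho)/2$. Using Lemma \ref{fourier} for $m<Q$ and the bound $|J_m|\le\log N$ for $m\ge Q$, we obtain
\[ \EE\Big[\one_{\Omega_N}\sup_{|z|\le\rho}|h_r(z)|\Big]\le C_\rho\,e^{-c\sqrt{\log N}} . \]
Both this bound and $\PP(\Omega_N^c)\le C/N$ are summable along $N=2^i$. By the Borel--Cantelli lemma, almost surely $h_{r_i}\to0$ locally uniformly in $\DD$. This proves \eqref{product}.

If $\chi_\infty$ were finite, \eqref{product} would make $f$ a rational function without poles in the closed unit disk. Then $a_k\to0$, an event of probability zero.

\paragraph{Proof of 5.}
Multiplying the coefficients by a constant does not change the zeros, which proves the first claim.

For a configuration $\chi$ in $\DD\setminus\{0\}$, form the products in \eqref{product}. Let $B_\mu$ be the set of $\chi$ for which these products converge locally uniformly, and the empirical measures of the Taylor coefficients of the limit converge weakly to a dilate of $\mu$. This is a Borel set, because the dilates of $\mu$ form a $\sigma$-compact set of measures. For $\chi=\chi_\infty$, the Taylor coefficients are $(a_k/a_0)_{k\ge0}$ by point 4. By the law of large numbers, their empirical measures converge almost surely to the image of $\mu$ under $x\mapsto x/a_0$. So $\PP(\chi_\infty\in B_\mu)=1$, and likewise for $\mu'$. If $\mu'$ is not a dilate of $\mu$, the sets $B_\mu$ and $B_{\mu'}$ are disjoint.

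\paragraph{Proof of 6.}
Call a deterministic sequence $a$ \emph{typical} if it has the following properties: $a_0\neq0$; the series $f_a=\sum_ka_kz^k$ converges in $\DD$ and satisfies \eqref{product}; and for every $L$, the empirical measures of the blocks $(a_k,\dots,a_{k+L-1})$ converge weakly to $\mu^{\otimes L}$. Almost every sequence is typical, by point 4 and the ergodic theorem.

We claim that if $a$ and $a'$ are typical and their zero sets differ by finitely many points, then the zero sets are equal. Suppose not. After cancelling common zeros with multiplicity, we are left with a list of zeros $\zeta$ of $f_a$ and a disjoint list of zeros $\zeta'$ of $f_{a'}$, containing $D\ge1$ points in total. Formula \eqref{product} gives $Af_a=Bf_{a'}$, where
\[ A(z)=\frac1{a_0}\prod_\zeta(1-\bar\zeta z)\prod_{\zeta'}\Big(1-\frac z{\zeta'}\Big),\qquad B(z)=\frac1{a'_0}\prod_\zeta\Big(1-\frac z\zeta\Big)\prod_{\zeta'}(1-\overline{\zeta'}z). \]
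Write $A=\sum_iA_iz^i$ and $B=\sum_iB_iz^i$, with $A_i=B_i=0$ for $i\notin[0,D]$. Both polynomials have degree $D$ and a nonzero constant term. They are not proportional, since their zeros in $\DD$ differ.

We have $\sum_iA_ia_{k-i}=\sum_iB_ia'_{k-i}$ for all $k\ge D$. Let $X_{-D},\dots,X_D$ be i.i.d.\ with law $\mu$. Passing to the empirical measures of blocks of length $2D+1$, we find that
\[ \Big(\sum_{i=0}^DA_iX_{k-i}\Big)_{0\le k\le D}\quad\text{and}\quad\Big(\sum_{i=0}^DB_iX_{k-i}\Big)_{0\le k\le D} \]
have the same law. We now use the finite difference argument of the Darmois--Skitovich theorem \cite{KLR}. It is familiar from the identification of non-Gaussian linear processes; see \cite{Cheng} for a result of that kind.

Let $\psi(x)=\log\EE\exp(i\operatorname{Re}(xX_0))$, defined and continuous for $x\in\CC$ near $0$, with $\psi(0)=0$. For small $\xi\in\CC^{D+1}$,
\begin{equation}\label{functional}
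\sum_{l=-D}^D\psi(L_l(\xi))=\sum_{l=-D}^D\psi(M_l(\xi)),
\end{equation}
where $L_l(\xi)=\sum_{k=0}^DA_{k-l}\xi_k$ and $M_l(\xi)=\sum_{k=0}^DB_{k-l}\xi_k$. The form $L_0$ involves both $\xi_0$ and $\xi_D$. For $l\ne0$, the forms $L_l$ and $M_l$ miss one of these two variables. Also, $L_0$ is not a multiple of $M_0$. So for each of the $4D+1$ forms $\Lambda$ in \eqref{functional} other than $L_0$, there is a vector $v_\Lambda$ with $\Lambda(v_\Lambda)=0$ and $L_0(v_\Lambda)=1$.

For small $h\in\CC$, take successive differences of \eqref{functional} with the steps $hv_\Lambda$. Every term but $\psi(L_0(\xi))$ disappears. Hence the difference of $\psi$ of order $4D+1$ with step $h$ vanishes near $0$. A continuous function on an interval with this property is a polynomial, as one sees by mollifying. So $\psi$ is a polynomial near $0$ on each real line through $0$.

By Marcinkiewicz's theorem in its local form \cite[Section 1.4]{KLR}, a law on $\RR$ whose characteristic function is the exponential of a polynomial near $0$ is Gaussian, possibly degenerate. Thus $\operatorname{Re}(xX_0)$ is Gaussian for every $x\in\CC$, and $\mu$ is Gaussian. This contradiction proves the claim.

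Finally, given $\chi'$, draw two independent sequences from the conditional law of $(a_k)$. Almost surely both are typical, and their zero sets differ from $\chi'$, hence from each other, by finitely many points. By the claim, the zero sets coincide. So the conditional law of $\chi_\infty$ given $\chi'$ is almost surely a point mass.
\end{proof}

\begin{proof}[Proof of Corollary \ref{power}]
In both cases $\mu$ is admissible. By \eqref{UW}, for $t\le1$,
\[ H_{j,j}(t)\le H_{j,n}(t)\le\sum_{k\ge j}H_{j,j}(t^{k/j}). \]
If $H_{j,j}(t)\asymp t^{e_*}\log^\epsilon(1/t)$ as $t\to0$ for some $e_*>0$, then the sum has the same order as its first term. By point 1 of the theorem, it is therefore enough to estimate $H_{j,j}$. Conditioning on $a_j$ gives
\[ H_{j,j}(t)\asymp\EE\,h(|a_0|),\qquad h(x)=\prod_{i=1}^j\min(1,xt^i)^\alpha . \]
The first assertion follows from $\min(1,x)^{\alpha j}\le t^{-\alpha j(j+1)/2}h(x)\le x^{\alpha j}$.

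For the second, note that $xh'(x)/h(x)\in[\alpha,\alpha j]$ almost everywhere on $(0,t^{-j})$, and that $h$ is constant beyond $t^{-j}$. Hence
\[ \EE\,h(|a_0|)\asymp\int_0^{t^{-j}}h(x)\min(1,x^{-\beta})\,\frac{dx}x . \]
Put $e_m=\alpha m(m+1)/2+\beta(j-m)$. The interval $(0,1]$ contributes a term of order $t^{e_j}$. For $1\le m\le j$, on the interval $[t^{m-j},t^{m-j-1}]$ the function $h(x)x^{-\beta}$ is a multiple of $x^{\alpha m-\beta}$, with values $t^{e_m}$ and $t^{e_{m-1}}$ at the endpoints. This interval contributes a term of order $t^{\min(e_m,e_{m-1})}$, multiplied by $\log(1/t)$ if $\alpha m=\beta$. Since $e_m-e_{m-1}=\alpha m-\beta$ increases with $m$, in that case $e_m=e_{m-1}=e_*$. Summing over $m$ gives the result.
\end{proof}

\section{Comments.}

For finite $n$, point 1 needs no moment assumption, and it shows that the logarithmic moment cannot be removed from the limit theorems. If $\EE\log(1+|a_0|)=\infty$, the Borel--Cantelli lemma gives $H_{j,n}(t)\to1$ as $n\to\infty$ for every $t>0$. Hence $\liminf_n\PP(R_j^{(n)}\ge u)\ge2^{-10}$ for every $u$, and $(R_j^{(n)})_n$ is not tight. Together with point 2, this shows that for non-deterministic $a_0$ the $j$-th largest modulus converges in law if and only if the logarithmic moment is finite.

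We have not tried to optimize the constants in point 1. Point 5 uses the whole limit process, and we do not know how much of $\mu$ is determined by the law of $R_1^{(\infty)}$ alone. Point 6 says nothing about Gaussian laws. Its conclusion fails for the standard complex one, and we have not examined the others.

\end{document}
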